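# An Optimal Trade-off for Generalized Linear Bandit: Context Diversity and the Conditioning of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling for generalized linear bandit draws its noise with the inverse design matrix as covariance, and this matrix can be very ill-conditioned. Ding, Hsieh and Sharpnack (2021) showed that a multiple of the identity suffices when contexts are diverse. We ask how ill-conditioned the noise has to be when diversity is weak or absent. We consider all samplers that are centered near the maximum likelihood estimator and whose noise has condition number at most $\kappa$, allowing adaptive eigenvectors, adaptive scales and forced exploration. For arm sets of affine dimension below $d$, in particular for $K\le d$ arms, we determine their minimax regret up to factors polynomial in $d$, $K$ and $\log T$. Conditioning and diversity enter only through their product. Without diversity, but with the usual regularity assumption, isotropic noise has optimal regret $\tilde\Theta(T^{2K/(3K+1)})$ for $K\le d$, and $\tilde O(\sqrt T)$ regret requires $\kappa=\tilde\Omega(\sqrt T)$.

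## 1 INTRODUCTION

In generalized linear bandit (GLB), a player repeatedly chooses one of $K$ feature vectors in $\mathbb R^d$ and receives a reward from a generalized linear model. Thompson Sampling (TS) adds noise to an estimate of the model parameter and pulls the best arm for the perturbed parameter. The standard noise covariance is the inverse design matrix, whose condition number can be as large as the horizon $T$.

Such noise is costly to generate, so implementations damp the matrix, keep only its diagonal, or discard it. The SGD-TS algorithm of Ding et al. (2021) discards it and uses isotropic Gaussian noise. Its $\tilde O(\sqrt T)$ guarantee rests on two eigenvalue conditions. *Regularity* asks that a random arm have second moment at least $\sigma_0^2I$. *Diversity* asks that the greedy arm of every parameter have second moment at least $\lambda_fI$.

When $\lambda_f$ is a constant, however, the greedy algorithm already has $\tilde O(\sqrt T)$ regret. The noise matters only when diversity is weak. This leads to our question: *for given $\lambda_f$ and $\sigma_0$, what regret is achievable with noise of condition number $\kappa$?*

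A lower bound has to overcome three difficulties. The sampler may align its eigenvectors with the directions it has not explored. It may use heavy tails or pull random arms. It may also wait for the estimation error to become optimistic by chance.

In this work we answer the question. Suppose that $\lambda_f\ge\lambda$, that $\sigma_0\ge\sigma$, and that the arm sets have affine dimension at most $n-1$, where $2\le n\le \min\{K,d\}$. For example, $n=K$ is valid whenever $K\le d$. Then the optimal regret is of order

$$
\Phi=\max\Big\{\sqrt T,\ \min\{\Phi_1,\Phi_2,T^{2/3}\}\Big\},\tag{1}
$$

where

$$
\Phi_1=\sqrt T\,\big[\kappa(\lambda+1/T)\big]^{-\frac{n-1}{2n+2}},\qquad
\Phi_2=T^{\frac{2n}{3n+1}}\,(\kappa\sigma^2)^{-\frac{n-1}{3n+1}},
$$

and $\Phi_2=\infty$ if $\sigma=0$. This has three consequences for fixed $d$ and $K$.

1. Regret $\tilde O(\sqrt T)$ is attainable if and only if $\kappa\,(\lambda+\sigma^2/\sqrt T+1/T)=\tilde\Omega(1)$.
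2. Under diversity, isotropic noise improves the greedy guarantee $\lambda^{-1/2}\sqrt T$ by a power of $\lambda$. For two arms it gives $\lambda^{-1/6}\sqrt T$.
3. Under regularity alone, isotropic noise has optimal regret $T^{4/7},T^{3/5},T^{8/13},\dots$ for $n=2,3,4,\dots$. This beats the $T^{2/3}$ rate of $\epsilon$-greedy, but no tuning reaches $\sqrt T$.

**Notations:** $\|x\|$ is the Euclidean norm, $\|x\|_A^2=x^TAx$, and $e_1,\dots,e_d$ is the standard basis. The orthogonal projection of $x$ onto a subspace $H$ is $x_H$. The letter $C$ stands for universal constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.

## 2 RELATED WORK

With the full covariance, TS has $\tilde O(\sqrt T)$ regret in linear and generalized linear models (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Recent work sharpens the dependence on $d$ for randomized exploration (Gopalan, 2026) and for logistic bandit without diversity (Bae and Lee, 2026). These works place no limit on conditioning. Conditioning does affect computation: the Langevin sampler of Xu et al. (2022) takes a number of steps per round that grows with the condition number of the design.

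Cheaper covariances include the diagonal one of Chapelle and Li (2011) and the sketched one of Kuzborskij et al. (2019). Riquelme et al. (2018) compare diagonal approximations experimentally. The closest work to ours is Ding et al. (2021), from which we take the setting, the quantity $\lambda_f$ and the batched form of the sampler. With their prescribed parameters, the leading term of their bound scales as $\lambda_f^{-2}\sqrt T$. Greedy algorithms under related assumptions are analyzed by Kannan et al. (2018) and Bastani et al. (2021). To our knowledge, the best earlier guarantee with isotropic or no noise is $\tilde O(\min\{\sqrt{T/\lambda_f},T^{2/3}\})$, from the standard analyses of greedy and $\epsilon$-greedy.

On the negative side, Phan et al. (2019) and Huang et al. (2024) construct particular approximate posteriors with linear regret. Hamidi and Bayati (2020) show that uninflated linear TS can fail. Our lower bound has the opposite quantifier: it applies to the best sampler in a class.

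We use several existing ideas. Jin et al. (2023) draw a posterior sample in only a fraction of the rounds in multi-armed bandit. Getting stuck at a wrong estimate is the known failure mode of greedy algorithms (Slivkins et al., 2025). Arms that are informative but costly appear in the lower bound of Hao et al. (2020).

## 3 PROBLEM SETTING

Let $d\ge3$ and $K\ge2$. In round $t\le T$ the player sees an arm set $\mathcal A_t=(x_{t,1},\dots,x_{t,K})$ in the unit ball, drawn IID from an unknown distribution. The player pulls $X_t\in\mathcal A_t$ and observes $Y_t$. The unknown parameter satisfies $\|\theta^*\|\le1$. Write $x_t(\theta)$ for the arm maximizing $x^T\theta$, with ties going to the smallest index. The regret is

$$
R(T)=\sum_{t=1}^T\big[\mu(x_t(\theta^*)^T\theta^*)-\mu(X_t^T\theta^*)\big].
$$

**Assumption 1.** Given the past, $\mathcal A_t$ and $X_t$, the reward has density $\exp(yz-\psi(z))$ with respect to a fixed measure, where $z=X_t^T\theta^*$. The link $\mu=\psi'$ satisfies $0<\mu'\le1$ on $\mathbb R$. We write $c=\min_{[-1,1]}\mu'$.

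Gaussian linear bandit and logistic bandit both qualify. The noise $\eta_t=Y_t-\mu(X_t^T\theta^*)$ is 1-sub-Gaussian and has variance at most 1. The KL divergence between the reward laws at $z$ and $z'$ is at most $(z-z')^2/2$.

**Assumption 2.** For given $\sigma^2,\lambda\in[0,\frac1{4d}]$,

$$
\sigma_0^2:=\lambda_{\min}\Big(\mathbb E\,\tfrac1K\textstyle\sum_a x_{t,a}x_{t,a}^T\Big)\ge\sigma^2,\qquad
\lambda_f:=\inf_\theta\lambda_{\min}\big(\mathbb E\,x_t(\theta)x_t(\theta)^T\big)\ge\lambda .
$$

Neither eigenvalue can exceed $1/d$. Setting $\sigma$ or $\lambda$ to zero removes the corresponding condition.

**Assumption 3.** Every arm set lies in an affine subspace of dimension $n-1$, where $2\le n\le\min\{K,d+1\}$.

This always holds with $n=\min\{K,d+1\}$. It holds with $n\le d$ if $K\le d$ or if the features include an intercept.

Let $V_t=\sum_{s\le t}X_sX_s^T$ and $W_t=I+V_t$. The negative log-likelihood is $\mathcal L_t(\theta)=\sum_{s\le t}[\psi(X_s^T\theta)-Y_sX_s^T\theta]$. The maximum likelihood estimator (MLE) $\hat\theta_t$ is a minimizer of $\mathcal L_t$ over the unit ball.

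**Definition 1.** A random vector $\xi$ is *$\kappa$-conditioned* if $\xi=DM\zeta$, where $D$ is a nonnegative diagonal matrix, $M$ has singular values in $[1,\sqrt\kappa]$, and $\zeta$ is spherically symmetric.

This includes every centered Gaussian whose covariance matrix or correlation matrix has condition number at most $\kappa$. It also includes heavy-tailed elliptical laws and $\xi=0$.

**Definition 2.** A *$(\kappa,B)$-sampler* fixes a batch length $1\le\tau\le T$. Before batch $j=0,1,\dots$ it takes one of two options, using the history and its own randomness.

- It pulls uniformly random arms throughout the batch. If $\tau>1$, batch 0 must be of this kind.
- It chooses a center $\bar\theta_j$ and a $\kappa$-conditioned law, draws $\xi_j$ from that law, and pulls $x_t(\bar\theta_j+\xi_j)$ throughout the batch.

Whenever $V_{j\tau}\succ0$ and $\hat\theta_{j\tau}$ minimizes $\mathcal L_{j\tau}$ over all of $\mathbb R^d$, the center must satisfy $\|\bar\theta_j-\hat\theta_{j\tau}\|_{V_{j\tau}}\le B$.

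**Remark 1.** The last condition keeps the center within $B$ standard errors of the MLE. The posterior mode under a $\mathcal N(0,I/a)$ prior satisfies it with $B=\sqrt{a/c}$, because its norm is at most that of the MLE and its excess loss is at most $a/2$. Some condition of this kind is needed. Otherwise one could run full-covariance TS, call its sample the center, and add no noise.

## 4 PROPOSED ALGORITHM

The algorithm shrinks the usual covariance toward the identity until the condition number is at most $\kappa$. Shrinkage adds noise in directions that are already known, which costs reward. The algorithm therefore samples with only a small probability $q$.

Let $\Lambda=1+\log(dT)$, $\beta=5\sqrt{d\Lambda}/c$ and $w_t=\lambda_{\min}(W_{t-1})$. Define

$$
A_t=\Big(1-\frac1\kappa\Big)\beta^2W_{t-1}^{-1}+\ell_t^2I,\qquad \ell_t=\frac{\beta}{\sqrt{\kappa w_t}} .\tag{2}
$$

**Algorithm 1** Thompson Sampling with bounded condition number

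**Input:** $T$, $\kappa\ge1$, and $\epsilon,q\in[0,1/4]$.

In each round $t$, compute $\hat\theta_{t-1}$ and do one of the following.

1. With probability $\epsilon$, pull a uniformly random arm.
2. With probability $q$, draw $\xi_t\sim\mathcal N(0,A_t)$ and pull $\tilde x_t=x_t(\hat\theta_{t-1}+\xi_t)$.
3. Otherwise, pull $\hat x_t=x_t(\hat\theta_{t-1})$.

The eigenvalues of $A_t$ lie in $[\ell_t^2,\kappa\ell_t^2]$, so this is a $(\kappa,0)$-sampler with $\tau=1$.

For $\kappa=1$, the analysis is unchanged if $w_t$ is replaced by its deterministic lower bound from Lemma 1. The covariance is then a fixed multiple of $I/t$. Up to logarithms this is the decay used by SGD-TS, now applied in a random fraction of the rounds.

## 5 MATHEMATICAL ANALYSIS

We first bound the regret of Algorithm 1 and then show that no sampler does better. All proofs are in Section 7.

### 5.1 Concentration events

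Let $\gamma=\lambda+\epsilon\sigma^2+1/T$.

**Lemma 1.** For each $t\le T$, the event

$$
E_t=\Big\{\|\hat\theta_{t-1}-\theta^*\|_{W_{t-1}}\le\beta,\quad w_t\ge\frac{\gamma t}{36\Lambda}\Big\}
$$

has probability at least $1-2/T$ under Algorithm 1.

We regard $\hat x_t$ and $\tilde x_t$ as defined in every round. Let $\mathbb P_t$ and $\mathbb E_t$ condition on the past and on $\mathcal A_t$. Put

$$
\Delta_t=(x_t(\theta^*)-\hat x_t)^T\theta^*,\qquad \phi_t(x)=\beta\|x-\hat x_t\|_{W_{t-1}^{-1}} .
$$

The next lemma shows that when the greedy arm is poor, a sample has a quantifiable chance of finding an informative arm. The exponent is $n-2$ rather than $n-1$ because the added noise does no harm when it points along the estimation error.

**Lemma 2.** On $E_t$, with $y_t=\Delta_t/(6\sqrt n)$,

(a) $\mathbb P_t\big(\phi_t(\tilde x_t)\ge y_t\big)\ge\frac1{60}\min\{1,y_t/\ell_t\}^{n-2}$;

(b) $\mathbb E_t(\hat x_t-\tilde x_t)^T\theta^*\le2\sqrt n\,\big(\sqrt{\mathbb E_t\phi_t(\tilde x_t)^2}+\ell_t\big)$.

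### 5.2 Regret analysis

**Theorem 1.** Suppose Assumptions 1–3 hold. Let $\epsilon\in[0,1/4]$, $J=\max\{1,(\kappa\gamma)^{-1/2}\}$ and $q=\frac14J^{-2/(n+1)}$. Then Algorithm 1 satisfies

$$
\mathbb E[R(T)]\le 2\epsilon T+\frac{C\sqrt n\,d\Lambda}{c}\,\sqrt T\,J^{\frac{n-1}{n+1}} .\tag{3}
$$

Moreover, a choice of $(\epsilon,q)$ depending only on $(T,n,\kappa,\sigma,\lambda)$ gives

$$
\mathbb E[R(T)]\le \frac{C\sqrt K\,d\Lambda}{c}\,\Phi .
$$

### 5.3 Hard instances

Let $n\le d$ and $k=\max\{2,n-1\}$, so that $k<d$. Put

$$
v=k^{-1/2}(e_1+\dots+e_k),\qquad u_i=e_i-v/\sqrt k\quad(i\le k).
$$

The $u_i$ are orthogonal to $v$ and sum to zero. We write $\theta_\perp$ for the projection of $\theta$ onto $v^\perp$. For $r\in(0,1/4]$ and $\omega\in(0,1]$, define

$$
h=\frac{r}{4\sqrt\kappa\,d^{3/2}},\qquad z=u_1-he_d,\qquad \theta^\pm=\tfrac12e_d\pm rv .
$$

The arm set has one of four types, each with probability $1/4$.

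1. The last arm is the *hidden arm* $\omega v$. If $n=2$, the other arms are $0$. If $n\ge3$, they are $u_1,\dots,u_k$, repeated as needed.
2. The last arm is the *toll arm* $z$. The other arms are $0$.
3. The last $\lceil K/2\rceil$ arms are the *costly arm* $\sqrt8\,\sigma v$. The other arms are $e_d$.
4. All arms equal one vector, drawn uniformly from $o_1,\dots,o_{d-1},\sqrt{4d\lambda}\,v$. Here the $o_i$ form an orthonormal basis of $v^\perp$.

All arms lie in the unit ball, and each is parallel or orthogonal to $v$. Assumption 3 holds. Type 4 gives $\lambda_f\ge\lambda$, and types 3 and 4 give $\sigma_0\ge\sigma$. In terms of $x^T\theta^+$, the hidden arm is best by $\omega r$, the toll arm loses $h/2$, and the costly arm loses at least $1/4$.

Call a center $m$ *misleading* if $v^Tm\le-r/2$ and $\|m_\perp-e_d/2\|\le h/2$. From such a center, well-conditioned noise finds the hidden arm only by paying the toll many times.

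**Lemma 3.** Let $m$ be misleading, let $\xi$ be $\kappa$-conditioned, and suppose $2d^{5/2}\sqrt\kappa\,\omega\le1$. Let $p_{\rm hid}$ be the probability that $m+\xi$ selects the hidden arm in type 1. Let $p_{\rm toll}$ be the probability that it selects the toll arm in type 2. Then

$$
p_{\rm hid}\le4\,\big(2d^{5/2}\sqrt\kappa\,\omega\big)^{n-2}\,p_{\rm toll}.
$$

We measure the information about $v$ by $Q_t=v^TV_tv$. Set

$$
b=1+B,\qquad N=\frac{2^{12}b^2}{c^2r^2},\qquad t_0=2^{11}\kappa d^5N,\qquad p_0=\tfrac14\exp(-2^{16}b^2/c^2).
$$

Let $\nu$ be the first $t$ with $Q_t\ge3N$, or $T$ if there is none. The next lemma rules out waiting for a lucky estimate. With probability $p_0$, the center stays misleading over a whole window of information.

**Lemma 4.** Run any $(\kappa,B)$-sampler under $\theta^+$. With probability at least $p_0$, every center $\bar\theta_j$ chosen with $t_0\le j\tau\le\nu$ and $Q_{j\tau}\ge N$ is misleading.

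### 5.4 Regret lower bound

**Theorem 2.** Fix any reward family satisfying Assumption 1, and let $2\le n\le\min\{K,d\}$. For every $T$, $\kappa\ge1$, $B\ge0$, $\sigma^2,\lambda\in[0,\frac1{4d}]$ and every $(\kappa,B)$-sampler, there is an instance satisfying Assumptions 2 and 3 on which

$$
\mathbb E[R(T)]\ge d^{-3}\exp\big(-C(1+B)^2/c^2\big)\,\Phi .
$$

For constant $B$ and $c$, Theorems 1 and 2 match up to a factor $O(\sqrt K\,d^4\Lambda)$. Table 1 lists the main cases.

**Table 1:** Rates for fixed $d,K$ and $n\le d$, ignoring logarithms.

| Contexts | Earlier bound, $\kappa=1$ | Optimal regret, $\kappa=1$ | Least $\kappa$ for $\sqrt T$ regret |
|---|---|---|---|
| Only $\lambda_f\ge\lambda$ | $\min\{\lambda^{-1/2}\sqrt T,\,T^{2/3}\}$ | $\min\{\lambda^{-\frac{n-1}{2n+2}}\sqrt T,\,T^{2/3}\}$ | $\min\{1/\lambda,T\}$ |
| Only $\sigma_0$ constant | $T^{2/3}$ | $T^{\frac{2n}{3n+1}}$ | $\sqrt T$ |
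| No condition | $T^{2/3}$ | $T^{2/3}$ | $T$ |

**Remark 2.** The exponents in Theorem 2 persist whenever $B=o(\sqrt{\log T})$, and this range is sharp. Linear TS with perturbations uniform on a sphere has $\tilde O(\sqrt T)$ regret (Abeille and Lazaric, 2017), and its samples lie within $O(d\sqrt{\log T})$ standard errors of the MLE.

**Remark 3.** Theorem 2 also gives the cost of damping. A covariance proportional to $(V_t+aI)^{-1}$ with $1\le a\le T$ has $\kappa\le2T/a$. For $\sigma=\lambda=0$ and fixed $d,B,c$, the regret is therefore $\Omega(\min\{a^{\frac{n-1}{2n+2}}\sqrt T,\,T^{2/3}\})$, however the covariance is scaled.

## 6 CONCLUSION AND FUTURE WORK

We determined the regret of well-conditioned Thompson Sampling in GLB. Allowing condition number $\kappa$ has the same effect as multiplying the diversity of the data by $\kappa$. Isotropic noise gives a polynomial gain over the guarantees for greedy and $\epsilon$-greedy, but it cannot replace the diversity assumption.

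**Future work** Two cases remain open. For full-dimensional arm sets, our lower bound is (1) with $n=d$ and our upper bound is (1) with $n=d+1$. Also, our theorems concern centers near the MLE. Algorithm 1 does not have the $O(Td)$ running time of SGD-TS, and the averaged SGD iterate is not known to satisfy Definition 2 with constant $B$. Whether the error of an SGD center can itself supply useful exploration is a natural next question.

## 7 SUPPLEMENTARY MATERIAL

Let $S_t=\sum_{s\le t}\eta_sX_s$. By Taylor's theorem, whenever $\|\theta^*+g\|\le1$,

$$
\mathcal L_t(\theta^*+g)-\mathcal L_t(\theta^*)\ge-S_t^Tg+\tfrac c2\|g\|_{V_t}^2 .\tag{4}
$$

### 7.1 Proof of Lemma 1

We use two published results.

**Proposition 1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). Suppose $\|X_t\|\le1$ and the noise is conditionally 1-sub-Gaussian. With probability at least $1-1/T$, for all $t\le T$,
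$$\|S_t\|_{W_t^{-1}}^2\le d\log(1+T/d)+2\log T.$$
Also, $\sum_{t\le T}\|X_t\|_{W_{t-1}^{-1}}^2\le2d\log(1+T/d)$ always.

**Proposition 2** (Tropp, 2011, Theorem 3.1). Let $Z_1,\dots,Z_t$ be adapted $d\times d$ matrices with $0\preceq Z_s\preceq I$. If their conditional expectations sum to at least $uI$ almost surely, then $\mathbb P(\lambda_{\min}(\sum_sZ_s)\le u/2)\le de^{-u/8}$.

*Proof of Lemma 1.* Let $g=\hat\theta_{t-1}-\theta^*$ and $W=W_{t-1}$. Since $\hat\theta_{t-1}$ minimizes the loss and $\|g\|\le2$, inequality (4) gives

$$\|g\|_W^2\le\tfrac2c\|S_{t-1}\|_{W^{-1}}\|g\|_W+4.$$

By Proposition 1, with probability at least $1-1/T$ we have $\|g\|_W\le\frac2c\sqrt{2d\Lambda}+2\le\beta$.

In each round the arm is either uniformly random or greedy for a parameter independent of the current arm set. So the conditional second moment of $X_s$ given the past is at least $\gamma_0I$, where $\gamma_0=(\lambda+\epsilon\sigma^2)/2$. If $\gamma_0(t-1)\ge16\Lambda$, Proposition 2 gives $w_t\ge\gamma_0(t-1)/2$ with probability at least $1-1/T$. Since $w_t\ge1$ always, in either case $\gamma_0(t-1)\le16\Lambda w_t$ with this probability. Then

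$$\gamma t\le2\gamma_0(t-1)+3\le36\Lambda w_t.\qquad\blacksquare$$

### 7.2 Proof of Lemma 2

*Proof.* We drop the index $t$ and write $m=\hat\theta_{t-1}$, $g=\theta^*-m$ and $x^*=x_t(\theta^*)$. On $E_t$, every arm $x$ satisfies

$$
(x-\hat x)^Tm\le0,\qquad |(x-\hat x)^Tg|\le\phi(x).\tag{5}
$$

Write $\xi=\beta W^{-1/2}G+\xi'$, where $G$ is standard Gaussian and $\xi'$ is an independent centered Gaussian. By (2), the covariance of $\xi'$ is $\ell^2I-\beta^2W^{-1}/\kappa$, which lies between $0$ and $\ell^2I$.

Let $H$ be an $(n-1)$-dimensional subspace containing all differences of arms, and let $G'$ be the projection of $G$ onto $W^{-1/2}H$. For every arm $x$,

$$
(x-\hat x)^T\beta W^{-1/2}G\le\phi(x)\|G'\|.\tag{6}
$$

(a) We may assume $\Delta>0$. Then (5) gives $\phi(x^*)\ge(x^*-\hat x)^Tg\ge\Delta$, so $g_H\ne0$. We consider two independent events.

The first event concerns $G'$. Its coordinate along $W^{-1/2}(x^*-\hat x)$ lies in $[1,2]$, and its other $n-2$ coordinates have squared norm at most $2n$. By Markov's inequality, the probability is at least $0.135/2\ge1/15$. On this event $\|G'\|\le2\sqrt n$ and

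$$
(x^*-\hat x)^T(m+\beta W^{-1/2}G)\ge(x^*-\hat x)^Tm+\phi(x^*)\ge\Delta .
$$

For the second event, write $\xi'_H=\alpha g_H+\zeta$ with $\zeta\perp g_H$. We require $\alpha\ge0$ and $\|\zeta\|\le\Delta/4$. The vector $\zeta$ is a centered Gaussian in dimension $n-2$ with covariance at most $\ell^2I$. For a standard Gaussian $G_0$ in that dimension and $0<a\le1$, rescaling the density gives

$$\mathbb P(\|G_0\|\le a\sqrt{2n})\ge a^{n-2}\,\mathbb P(\|G_0\|\le\sqrt{2n})\ge a^{n-2}/2.$$

Since $\Delta/4\ge\sqrt{2n}\,y$ and $\xi'$ is symmetric, the second event has probability at least $\frac14\min\{1,y/\ell\}^{n-2}$.

Suppose both events occur, and put $\theta'=m+\beta W^{-1/2}G+\alpha g$. The arm $\tilde x$ is at least as good as $x^*$ under $m+\xi$, so

$$
(\tilde x-\hat x)^T\theta'\ge(x^*-\hat x)^T\theta'-2\|\zeta\|\ge(\tfrac12+\alpha)\Delta .
$$

By (5) and (6), the left side is at most $(2\sqrt n+\alpha)\phi(\tilde x)$. Hence $\phi(\tilde x)\ge\Delta/(4\sqrt n)\ge y$.

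(b) Optimality of $\tilde x$ gives $(\hat x-\tilde x)^Tm\le(\tilde x-\hat x)^T\xi$. With (5) and (6),

$$(\hat x-\tilde x)^T\theta^*\le\phi(\tilde x)(1+\|G'\|)+2\|\xi'_H\|.$$

Take expectations and apply Cauchy–Schwarz, using $\mathbb E(1+\|G'\|)^2\le4n$ and $\mathbb E\|\xi'_H\|^2\le n\ell^2$. $\blacksquare$

### 7.3 Proof of Theorem 1

*Proof.* Since $\mu'\le1$, it suffices to bound regret measured by $x^T\theta^*$. By Lemma 1, the rounds in which $E_t$ fails cost at most 4 in expectation. All sums below are over rounds in which $E_t$ holds.

Let $P=d\Lambda/c$ and $\iota_t=\beta^2\,\mathbb E_t\|X_t\|^2_{W_{t-1}^{-1}}$. Proposition 1 with Cauchy–Schwarz, and the definition of $E_t$, give

$$
\mathbb E\sum_t\sqrt{\iota_t}\le CP\sqrt T,\qquad \sum_t\ell_t\le12\beta\sqrt{\frac{\Lambda T}{\kappa\gamma}}\le CP\sqrt T\,J.\tag{7}
$$

The algorithm pulls $\tilde x_t$ with probability $q$ and $\hat x_t$ with probability at least $q$. Therefore $q\,\mathbb E_t\phi_t(\tilde x_t)^2\le2\iota_t$. By Lemma 2(b), the conditional regret of round $t$ is at most

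$$
2\epsilon+\Delta_t+3\sqrt{n\iota_t}+2\sqrt n\,q\ell_t .\tag{8}
$$

Put $a_t=\sqrt{120\,\iota_t/q}$. Lemma 2(a) gives $y_t^2\min\{1,y_t/\ell_t\}^{n-2}\le a_t^2$, so

$$\Delta_t\le6\sqrt n\,\big(a_t+a_t^{2/n}\ell_t^{1-2/n}\big).$$

Summing (8), and using Hölder's inequality with (7), we obtain

$$
\mathbb E[R(T)]\le2\epsilon T+C\sqrt n\,P\sqrt T\,\big(qJ+q^{-1/2}+q^{-1/n}J^{1-2/n}\big).
$$

For $q=\frac14J^{-2/(n+1)}$, each term in the bracket is at most $2J^{(n-1)/(n+1)}$. This proves (3).

For the second claim, consider which term attains the minimum in (1), and recall that $n\le K$.

- If it is $\Phi_1$, take $\epsilon=0$ in (3).
- If it is $\Phi_2$, take $\epsilon=\Phi_2/(4T)$ in (3), and use the identity $\sqrt T\,(\kappa\sigma^2\Phi_2/T)^{-\frac{n-1}{2n+2}}=\Phi_2$.
- If it is $T^{2/3}$, take $q=0$ and $\epsilon=T^{-1/3}/4$. Each arm is pulled with probability at least $\epsilon/K$, so $\Delta_t\le\phi_t(x_t(\theta^*))\le\sqrt{2K\iota_t/\epsilon}$. Then (7) and (8) give regret at most $C\sqrt K\,PT^{2/3}$. $\blacksquare$

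### 7.4 Proof of Lemma 3

*Proof.* Let $U$ be uniform on the unit sphere of $\mathbb R^d$. Its projection onto a subspace of dimension $1\le l\le d-2$ has density at most

$$\frac{\Gamma(d/2)}{\pi^{l/2}\,\Gamma((d-l)/2)}\le\Big(\frac d{2\pi}\Big)^{l/2}.$$

A ball of radius $a$ in that subspace has volume at most $(2a)^l$. Hence

$$
\mathbb P(\text{the projection lies in a given ball of radius }a)\le(a\sqrt d)^l.\tag{9}
$$

The claimed inequality is linear in the law of $\xi$. We may therefore condition on $\|\zeta\|$ in Definition 1, absorb it into $D$, and take $\xi=DMU$. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest of the first $k$ diagonal entries of $D$. Write $\theta=m+\xi$ and assume $p_{\rm hid}>0$.

*The toll arm.* Selecting the hidden arm requires $v^T\theta>0$, because the other arms of type 1 have $0$ in their convex hull. We have $v^Tm\le-r/2$ and $v^T\xi\le\sqrt\kappa D_{\max}$, so $D_{\max}>r/(2\sqrt\kappa)$. Each of the first $k$ coordinates of $z$ has absolute value at least $1/k$. Thus

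$$\|M^TDz\|\ge D_{\max}/d>2h\sqrt d.$$

Also $z^Tm\ge-h$. By symmetry and (9) with $l=1$,

$$
p_{\rm toll}\ge\mathbb P(z^T\xi>h)\ge\mathbb P\big(U_1>\tfrac1{2\sqrt d}\big)\ge\tfrac14 .
$$

This proves the lemma for $n=2$.

*The hidden arm.* Let $n\ge3$, and let $F$ be the span of the $u_i$, which has dimension $n-2$. Suppose the hidden arm is selected, and put $y=v^T\theta>0$. Then $u_i^T\theta<\omega y$ for all $i$. Since $\sum_iu_i=0$, it follows that $|u_i^T\theta|\le k\omega y$. As $k^{3/2}\omega\le1/2$,

$$
\theta_i=\frac y{\sqrt k}+u_i^T\theta\ge\frac y{2\sqrt k}\qquad(i\le k).
$$

On the other hand, $m_i\le-r/(2\sqrt k)+h/2\le0$, so $\theta_i\le\xi_i\le\sqrt\kappa D_{ii}$. Hence $0<y\le2\sqrt{k\kappa}\,D_{\min}$. The nonzero coordinates of $\theta_F$ are the numbers $u_i^T\theta$, so

$$
\|m_F+(DMU)_F\|\le k^{3/2}\omega y\le2k^2\sqrt\kappa\,\omega D_{\min}.\tag{10}
$$

The map $u\mapsto(DMu)_F$ has adjoint $f\mapsto M^TDf$, and $\|M^TDf\|\ge D_{\min}\|f\|$ for $f\in F$. So all of its $n-2$ singular values are at least $D_{\min}$. Thus (10) confines the projection of $U$ onto $M^TDF$ to a fixed ball of radius $2k^2\sqrt\kappa\,\omega$. By (9), $p_{\rm hid}\le(2d^{5/2}\sqrt\kappa\,\omega)^{n-2}$. Together with $p_{\rm toll}\ge1/4$, this proves the lemma. $\blacksquare$

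### 7.5 Proof of Lemma 4

*Proof.* Write $\mathbb P^\pm$ for the law of the run under $\theta^\pm$. Let $\mathcal G$ be the event that the following hold for every $t\in[t_0,\nu]$ with $Q_t\ge N$:

- $V_t\succeq\frac t{8d}I$ on $v^\perp$;
- $\hat\theta_t$ minimizes $\mathcal L_t$ over $\mathbb R^d$;
- $|v^T\hat\theta_t+r|\le r/4$ and $\|(\hat\theta_t)_\perp-e_d/2\|\le h/4$.

This event depends only on the history up to $\nu$.

*Step 1: $\mathcal G$ implies the conclusion.* The matrix $V_t$ is block diagonal with respect to $v$ and $v^\perp$. By Definition 2, at the times in question the center differs from the MLE by at most $B/\sqrt N\le r/4$ along $v$. On $v^\perp$ it differs by at most $B\sqrt{8d/t_0}\le h/4$. So the center is misleading.

*Step 2: $\mathbb P^-(\mathcal G)\ge1/2$.* Let $a=ch/(128d)$, so that $t_0=32b^2/a^2$. Consider any vector martingale $Z_t$ started at zero whose increments have second moment at most 1. Doob's inequality on dyadic blocks gives

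$$
\mathbb P(\exists\,t\ge t_0:\|Z_t\|>at)\le\sum_{i\ge0}\frac{2^{i+1}t_0}{(a2^it_0)^2}=\frac4{a^2t_0}\le\frac18 .
$$

Apply this to $(S_t)_\perp$, and to the vector of centered counts of the type 4 contexts $o_1,\dots,o_{d-1}$. Each count has mean $t/(4d)$, and $a\le1/(8d)$. So with probability at least $3/4$, for all $t\ge t_0$, we have $\|(S_t)_\perp\|\le at$ and $V_t\succeq\frac t{8d}I$ on $v^\perp$.

Next, $Q_\nu\le3N+1\le4N$, so $\mathbb E^-(v^TS_\nu)^2\le4N$. Doob's inequality gives

$$\mathbb P^-\Big(\max_{t\le\nu}|v^TS_t|>\frac{crN}{16}\Big)\le\frac{1024}{c^2r^2N}\le\frac14.$$

Assume that all these bounds hold, and take $t\in[t_0,\nu]$ with $Q_t\ge N$. The loss $\mathcal L_t$ is a strictly convex function of $v^T\theta$ plus a strictly convex function of $\theta_\perp$. Apply (4) with $\theta^*=\theta^-$.

- For $g=\pm rv/4$, the right side is at least $cNr^2(\frac1{32}-\frac1{64})>0$.
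- For $g\perp v$ with $\|g\|=h/4$, it is at least $\frac{cth^2}{d}(\frac1{256}-\frac1{512})>0$.

By convexity, the two parts have global minimizers within $r/4$ of $-r$ and within $h/4$ of $e_d/2$. The combined minimizer lies in the unit ball, so it equals $\hat\theta_t$. Thus $\mathcal G$ holds.

*Step 3: change of measure.* We argue at the stopping time $\nu$, as in Kaufmann et al. (2016). By the chain rule, the laws of the stopped history satisfy

$$
\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le\tfrac12(2r)^2\,\mathbb E^-Q_\nu\le8r^2N=2^{15}b^2/c^2 .
$$

By data processing, this divergence is at least $\mathbb P^-(\mathcal G)\log(1/\mathbb P^+(\mathcal G))-\log2$. Hence $\mathbb P^+(\mathcal G)\ge p_0$. $\blacksquare$

### 7.6 Proof of Theorem 2

*Proof.* Let $\bar R$ denote the expected regret measured by $x^T\theta^*$, so that $\mathbb E[R(T)]\ge c\bar R$.

**Case 1: $\Phi\le2^{19}d^3(b/c)\sqrt T$.** Take the instances of Section 5.3 with $\omega=1$ and $r=1/(4\sqrt T)$. The KL divergence between the two runs is at most $2r^2T=1/8$, so their total variation distance is at most $1/4$. Given that a round has type 1, the probabilities of a wrong choice under $\theta^+$ and $\theta^-$ therefore sum to at least $3/4$. A wrong choice costs $r$. So one of the two instances has $\bar R\ge\frac3{32}rT\ge\sqrt T/64$, which suffices.

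**Case 2: $\Phi>2^{19}d^3(b/c)\sqrt T$.** Now $\Phi=\min\{\Phi_1,\Phi_2,T^{2/3}\}$.

*Step 1: parameters.* Put

$$\delta=\Phi/T,\qquad r_0=(\Phi\delta^n)^{1/(n-1)},\qquad \rho=\sqrt\kappa\,r_0.$$

The inequalities $\Phi\le\Phi_1$, $\Phi\le\Phi_2$, $\Phi\le T^{2/3}$ and $\Phi\ge\sqrt T$ rearrange, in that order, to

$$
\rho^2(1+\lambda T)\le1,\qquad \rho^2\sigma^2\Phi\le1,\qquad \Phi\delta^2\le1,\qquad \delta\le r_0.\tag{11}
$$

Take the instance $\theta^+$ with

$$
r=\frac{\rho}{4\sqrt d},\qquad \omega=\frac{\delta}{2^6d^{5/2}\rho}.
$$

Then $h=r_0/(16d^2)$, $\ \omega r=\delta/(2^8d^3)$ and $N=2^{16}db^2/(c\rho)^2$. By (11),

$$
2d^{5/2}\sqrt\kappa\,\omega\le\delta/r_0\le1,\qquad t_0\omega^2\le N/2,\qquad 4d\lambda T+1\le N/2.\tag{12}
$$

*Step 2: information costs regret.* Let $Z$ be the sum of $(\tau-1)\omega^2$ and the contributions to $Q_T$ from three sources: costly arms, hidden arms pulled in random batches, and hidden arms pulled in batches with a misleading center. We bound $\mathbb EZ$.

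The costly arm is pulled at most $4\bar R$ times in expectation. By (11), its contribution is at most $32\sigma^2\bar R\le32\bar R/(\rho^2\Phi)$.

A round with a random arm has expected regret at least $\frac14\cdot\frac12\cdot\frac14$, because of type 3. So there are at most $32\bar R$ such rounds in expectation. Since batch 0 is random when $\tau>1$, also $\tau-1\le32\bar R$. These two terms contribute at most

$$64\omega^2\bar R\le\delta^2\bar R/\rho^2\le\bar R/(\rho^2\Phi).$$

The toll arm is pulled at most $2\bar R/h$ times in expectation. The arm sets of a batch are independent of its center and noise, and types 1 and 2 are equally likely. We may therefore apply Lemma 3 conditionally at the start of each batch with a misleading center. By (12), these batches contribute at most

$$
\omega^2\cdot4\Big(\frac\delta{r_0}\Big)^{n-2}\cdot\frac{2\bar R}h\le\frac{\delta^n\bar R}{\rho^2r_0^{\,n-1}}=\frac{\bar R}{\rho^2\Phi}.
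$$

In total, $\mathbb EZ\le34\bar R/(\rho^2\Phi)\le N\bar R/\Phi$. Markov's inequality gives

$$
\mathbb P(Z>N)\le\bar R/\Phi.\tag{13}
$$

*Step 3: the window is not crossed.* We claim that $Q_T<3N$ whenever $Z\le N$ and the event of Lemma 4 holds.

Suppose instead that $Q_T\ge3N$. Let $t_1$ be the first time with $Q_{t_1}\ge N$, and let $t_2=\max\{t_1,\lceil t_0\rceil\}$. Then $Q_\nu-Q_{t_1}>2N-1$. The rounds in $(t_1,\nu]$ contribute to this increase as follows.

- Type 4 contributes at most $4d\lambda T$, and type 2 contributes nothing.
- Hidden arms pulled in $(t_1,t_2]$ contribute at most $t_0\omega^2$.
- Hidden arms pulled after $t_2$, in the batch containing $t_2$, contribute at most $(\tau-1)\omega^2$. This is counted in $Z$.
- Every later batch that meets $(t_1,\nu]$ is random or has a misleading center. Its hidden arms are counted in $Z$, as are all costly arms.

By (12), the increase is at most $N-1+Z\le2N-1$. This is a contradiction.

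*Step 4: conclusion.* If $\bar R\ge p_0\Phi/4$, we are done. Otherwise, Lemma 4, (13) and Step 3 give $\mathbb P(Q_T<3N)\ge3p_0/4$.

The hypothesis of Case 2 says that $T(\omega r)^2>2^{22}b^2/c^2$. So when $Q_T<3N$, the hidden arm is pulled fewer than $3N/\omega^2\le T/16$ times. The same hypothesis gives $e^{-T/32}\le p_0/4$. By Hoeffding's inequality, at least $T/8$ rounds have type 1, except with probability at most $p_0/4$.

Thus, with probability at least $p_0/2$, the hidden arm is available and missed at least $T/16$ times. Therefore

$$
\bar R\ge\frac{p_0}2\cdot\frac T{16}\cdot\omega r=\frac{p_0\,\Phi}{2^{13}d^3}.\qquad\blacksquare
$$
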